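\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}

\title{Bolasso by Tilting: A Short Proof of Model Consistency,\\
with a Corrected Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bolasso keeps the variables that the Lasso selects in each of $m$ bootstrap
replications of a sample of size $n$. Bach (2008) bounded its probability of
error by a sum of terms of orders $me^{-cn}$, $n^{-1/2}\log n$ and $(\log m)/m$.
We show that this bound is false as stated, and give a short and complete proof
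of a corrected one under the same assumptions. The second term improves to
$n^{-1/2}$, while the third becomes $e^{A\sqrt{\log m}}/m$, which in general is
optimal up to the value of $A$. The original bound follows when the Lasso
satisfies its strict consistency condition, and for all designs when
$m\geqslant n^{1/2+\eta}$. The proof consists of one Taylor expansion and one
change of measure, and uses no Berry--Esseen inequality.
\end{abstract}

\section{Introduction}

The Lasso~\cite{lasso} is widely used to select variables in linear regression,
but it recovers the true support $\J$ only under a condition on the correlations
between covariates~\cite{zhaoyu,zou}. The Bolasso of Bach~\cite{bolasso} avoids
this condition by resampling. With regularization of order $n^{-1/2}$, the Lasso
almost never loses a relevant variable, and drops the irrelevant ones with
positive probability. The intersection $J$ of $m$ bootstrap supports should
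therefore equal $\J$. The main result of~\cite{bolasso}, its Proposition~3,
asserts that for all $m$,
\begin{equation}\label{eq:old}
\P(J\neq\J)\leqslant mA_1e^{-A_2n}+A_3\frac{\log n}{n^{1/2}}+A_4\frac{\log m}{m}.
\end{equation}

The proof in~\cite{bolasso} is a sketch, written for compactly supported data.
It combines two perturbation lemmas for the Lasso, a multivariate Berry--Esseen
inequality~\cite{bentkus} applied conditionally on the data, and a comparison of
Gaussian laws. The closest later work that we know is the
follow-up~\cite{followup}, which treats fixed designs, also by Berry--Esseen
inequalities, and tracks the dependence on the dimension $p$. Its
Proposition~3.3 involves a power of $p^3n^{-1/2}+(\log m)/m$ whose exponent only
tends to one. That paper hopes to remove the resulting loss, and cites
Eq.~\eqref{eq:old} as valid.

In this paper, we show that a loss in $m$ is unavoidable:
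\emph{Eq.~\eqref{eq:old} is false in the stated generality}, already for two
bounded covariates. We therefore prove it with the last term corrected, and show
that the correction has the right form. The assumptions, the consistency of the
Bolasso and the best rate in $n$ claimed in~\cite{bolasso} are all retained.

The proof is short because of the way it handles small probabilities. We need a
lower bound on the chance that one replication selects exactly $\J$. For unlucky
data this chance is smaller than the additive error of a normal approximation.
We instead tilt the bootstrap distribution so that the event has probability of
order one. The cost of the tilt is explicit, and plain weak convergence then
suffices. Tilting goes back to Cram\'er~\cite{cramer}. It has been used for the
bootstrap in importance sampling~\cite{johns}, and relative errors of bootstrap
tail probabilities are studied in~\cite{robinson}. The reduction to a single
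replication is taken from~\cite{bolasso}, and our use of the optimality
conditions is standard~\cite{knightfu,zhaoyu,wainwright}.

Section~\ref{sec:one} studies one replication, Section~\ref{sec:bolasso} states
the corrected bound, and Section~\ref{sec:lower} gives the counterexamples.
Full proofs are in Appendix~\ref{app}.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, with matrices read as vectors, and
use subscripts for subvectors and submatrices. Bold symbols are population
quantities. The constants $c,C>0$ may change from line to line. All constants
may depend on the law of $(X,Y)$ and on the number $\mu_0$ below, but never on
$n$, $m$ or the data.

\section{Model Selection in One Bootstrap Replication}\label{sec:one}

\subsection{Assumptions}

The data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of
$(X,Y)\in\rb^p\times\rb$. We work under the assumptions of~\cite{bolasso}:
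\begin{itemize}
\item[(\textbf{A1})] For some $s>0$, $\E e^{s\|X\|^2}<\infty$ and
$\E e^{sY^2}<\infty$.
\item[(\textbf{A2})] $\Q=\E XX^\top$ is invertible.
\item[(\textbf{A3})] $Y=X^\top\w+\varepsilon$, where $\E(\varepsilon|X)=0$ and
$\var(\varepsilon|X)=\sigma^2>0$ a.s.
\end{itemize}
Let $\J$ be the support of $\w$, let $\s=\sign(\w)$, and put
\[
\kappa=\|\Q_{\J^c\J}\Q_{\J\J}^{-1}\s_\J\|_\infty ,
\]
with $\kappa=0$ if $\J$ or $\J^c$ is empty. The strict consistency condition for
the Lasso is $\kappa<1$.

\subsection{Lasso Estimation and Resampling}

Fix $\mu_0>0$ and let $\mu_n=\mu_0n^{-1/2}$. The Lasso estimate $\hat w$ is any
minimizer of
\[
\frac1{2n}\sum_{i=1}^n(y_i-x_i^\top w)^2+\mu_n\|w\|_1 .
\]
With $\varepsilon_i=y_i-x_i^\top\w$ and $\Sigma=\sigma^2\Q$, define
\[
Q=\frac1n\sum_{i=1}^nx_ix_i^\top,\qquad
q=\frac1n\sum_{i=1}^n\varepsilon_ix_i,\qquad
Z=n^{1/2}\Sigma^{-1/2}q .
\]
The score $Z$ has mean zero and identity covariance. A bootstrap replication
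consists of $n$ pairs drawn independently and uniformly from the data. A star
marks quantities computed from it by the same formulas; in particular $Z^*$ is
not recentered. The support of its Lasso estimate is $J^*$. We write $\P^*$ and
$\E^*$ for probability and expectation given the data.

\subsection{Probability of Selecting the Correct Model}

\begin{proposition}\label{prop:one}
Assume {\rm(\textbf{A1--3})}. There are $\beta\in\rb$ and events $\G=\G_n$,
determined by the data and with $\P(\G^c)\leqslant Cn^{-1/2}$, such that for
large $n$, on $\G$,
\begin{align}
\P^*(\J\not\subset J^*)&\leqslant Ce^{-cn},\label{eq:keep}\\
\P^*(J^*=\J)&\geqslant c\,e^{-\|Z\|^2/2-\beta\|Z\|}
\qquad\text{if }\|Z\|\leqslant\tfrac12\log n.\label{eq:hit}
\end{align}
If $\kappa<1$, one can take $\beta<0$.
\end{proposition}

The interpretation is that $Z^*$ fluctuates around $Z$, and selects the correct
model when it falls in a certain fixed ball. The quadratic term is the cost of
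returning to the origin, and the linear term accounts for the position of the
ball.

\section{Bolasso: A Corrected Error Bound}\label{sec:bolasso}

Draw $m$ replications, independently given the data, and let $J_1,\dots,J_m$ be
their Lasso supports. The Bolasso selects $J=J_1\cap\dots\cap J_m$.

\begin{proposition}\label{prop:main}
Assume {\rm(\textbf{A1--3})}. There are $A_1,\dots,A_4>0$ and $A_5\geqslant0$
such that for all $n,m\geqslant1$,
\begin{equation}\label{eq:new}
\P(J\neq\J)\leqslant mA_1e^{-A_2n}+\frac{A_3}{n^{1/2}}
+A_4\frac{e^{A_5\sqrt{\log m}}}{m}.
\end{equation}
If $\kappa<1$, one can take $A_5=0$.
\end{proposition}

Thus, whatever the value of $\kappa$, the Bolasso is model consistent when
$m\to\infty$ and $\log m=o(n)$. Moreover, Eq.~\eqref{eq:new} implies
Eq.~\eqref{eq:old} in two situations:
\begin{enumerate}
\item If $\kappa<1$, for all $m\geqslant2$. Both logarithms in
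Eq.~\eqref{eq:old} are then unnecessary.
\item For every $\kappa$, if $m\geqslant n^{1/2+\eta}$ with $\eta>0$ fixed. The
last term of Eq.~\eqref{eq:new} is then $O(n^{-1/2})$, with a constant depending
on $\eta$.
\end{enumerate}
For instance, $m=n$ gives an error probability $O(n^{-1/2})$, below the smallest
order $n^{-1/2}\log n$ that Eq.~\eqref{eq:old} can deliver. The same proof allows
any fixed negative power of $n$ in the middle term (see
Appendix~\ref{app:main}).

\section{Counterexamples}\label{sec:lower}

With a single irrelevant variable, the extra factor in Eq.~\eqref{eq:new} is
present whenever $\kappa>1$.

\begin{proposition}\label{prop:lower}
Assume {\rm(\textbf{A1--3})}, that $\J^c$ has one element, and that $\kappa>1$.
There is $\gamma>0$ such that for every sufficiently large fixed $m$,
\[
\liminf_{n\to\infty}\P(J\neq\J)\geqslant\frac{e^{\gamma\sqrt{\log m}}}{m}.
\]
\end{proposition}

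Letting $n\to\infty$ in Eq.~\eqref{eq:old} would bound the left side by
$A_4(\log m)/m$. Since $e^{\gamma\sqrt{\log m}}$ outgrows every power of
$\log m$, no choice of constants makes Eq.~\eqref{eq:old} true. For a concrete
example, take independent uniform signs $\xi_1,\xi_2,\varepsilon$ and set
\[
X=(\xi_1,\,2\xi_1+\xi_2)^\top,\qquad Y=\xi_1+\varepsilon .
\]
Then $\Q=\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$, $\J=\{1\}$
and $\kappa=2$. The data are bounded, and $\mu_0>0$ is arbitrary.

The faulty step in~\cite{bolasso} is in part~(b) of the proof of its
Proposition~3. One function $e^{-B\alpha^2}$ serves there both as a lower bound
on the chance of correct selection from a score of size $\alpha$, and as an upper
bound on the chance that the score exceeds $\alpha$. The two exponents do agree
to leading order, but they can differ by a term linear in $\alpha$. The relevant
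scores have size $\sqrt{2\log m}$, which produces the extra factor.

\section{Conclusion}

An exponential tilt of the bootstrap distribution gives a short proof of the
consistency of the Bolasso, and identifies the worst-case dependence of its error
on the number of replications. We have not optimized $A_5$. When $\kappa=1$, or
when $\kappa>1$ with several irrelevant variables, Eq.~\eqref{eq:new} holds, but
we have not determined which designs also satisfy Eq.~\eqref{eq:old}. Like
\cite{bolasso}, and unlike~\cite{followup}, we keep $p$ fixed.

\appendix
\section{Proofs}\label{app}

We use the continuity theorem for moment generating functions
(\cite{curtiss}, with the Cram\'er--Wold device): if random vectors $T_n$ in
$\rb^p$ satisfy $\E e^{h^\top T_n}\to e^{\|h\|^2/2}$ for every $h\in\rb^p$, then
$T_n$ converges in distribution to $N(0,I)$.

Throughout, let $d=p+p^2$ and
\[
V=\big(\Sigma^{-1/2}\varepsilon X,\ XX^\top-\Q\big)\in\rb^d .
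\]
A bar denotes a sample mean, so that $\bar V=(n^{-1/2}Z,\,Q-\Q)$. By
(\textbf{A3}), $\E V=0$, and the upper left $p\times p$ block of
$\Gamma=\E VV^\top$ is the identity.

\subsection{Optimality Conditions}

For $Q$ positive definite and $t\in\rb^p$, define
\[
D(Q,t)=\big\|t_{\J^c}-Q_{\J^c\J}Q_{\J\J}^{-1}(t_\J-\mu_0\s_\J)\big\|_\infty ,
\]
omitting terms indexed by an empty set. The next lemma is deterministic, so it
also applies to replications.

\begin{lemma}\label{lem:kkt}
For small $\delta>0$ and large $n$, the following holds for any sample with
$\|\bar V\|\leqslant\delta$. The support of $\hat w$ contains $\J$, and it equals
$\J$ if and only if $D(Q,\Sigma^{1/2}Z)\leqslant\mu_0$.
\end{lemma}

\begin{proof}
For small $\delta$ we have $\lambda_{\min}(Q)\geqslant\lambda_{\min}(\Q)/2$. The
minimizer is then unique, and is characterized by
\begin{equation}\label{eq:kkt}
Q(\hat w-\w)=q-\mu_ng,\qquad \|g\|_\infty\leqslant1,\qquad
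g_j=\sign(\hat w_j)\ \text{ if }\hat w_j\neq0 .
\end{equation}
Hence $\|\hat w-\w\|=O(\delta+\mu_n)$, which gives $\sign(\hat w_\J)=\s_\J$. If
the support is $\J$, the rows $\J$ of Eq.~\eqref{eq:kkt} force
$\hat w_\J=\w_\J+Q_{\J\J}^{-1}(q_\J-\mu_n\s_\J)$, and the other rows then say
that $D(Q,n^{1/2}q)\leqslant\mu_0$. Conversely, this vector, extended by zeros,
is within $O(\delta+\mu_n)$ of $\w$ and so has sign $\s$. It therefore satisfies
Eq.~\eqref{eq:kkt} when $D(Q,n^{1/2}q)\leqslant\mu_0$.
\end{proof}

\subsection{Concentration Inequalities}

Since $\|V\|\leqslant C(1+\|X\|^2+Y^2)$, assumption (\textbf{A1}) gives $a>0$
with $\E e^{2a\|V\|}<\infty$. Thus $W=(V,\,VV^\top,\,e^{a\|V\|})$ is square
integrable, and by Chebyshev's inequality the event
\[
\G=\big\{\|\bar W-\E W\|\leqslant n^{-1/4}\big\}
\]
satisfies $\P(\G^c)\leqslant Cn^{-1/2}$.

\begin{lemma}\label{lem:mgf}
Fix $\delta>0$. For large $n$:
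\begin{itemize}
\item[(a)] $\E^*e^{\theta^\top Z^*}=e^{\theta^\top Z+\|\theta\|^2/2+o(1)}$,
uniformly over data in $\G$ and $\|\theta\|\leqslant\log n$.
\item[(b)] $\P^*(\|\bar V^*\|>\delta)\leqslant Ce^{-cn}$ on $\G$, with $c$
depending on $\delta$.
\item[(c)] $\P(\|Z\|>r)\leqslant2(3r)^pe^{-r^2/2}$ for
$1\leqslant r\leqslant\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix data in $\G$, and let $\Lambda(u)=\log\frac1n\sum_ie^{u^\top V_i}$. At zero,
$\Lambda$ has gradient $\bar V=O(n^{-1/4})$ and Hessian $\Gamma+O(n^{-1/4})$. Its
third derivatives are bounded by a constant on $\|u\|\leqslant a/2$. Indeed, on
this ball,
\[
\frac1n\sum_i(1+\|V_i\|)^3e^{u^\top V_i}\leqslant\frac Cn\sum_ie^{a\|V_i\|}
\leqslant C,
\qquad
\frac1n\sum_ie^{u^\top V_i}\geqslant e^{u^\top\bar V}\geqslant e^{-a/2}.
\]
Taylor's formula gives, for $\|u\|\leqslant a/2$,
\begin{equation}\label{eq:taylor}
\frac1n\log\E^*e^{nu^\top\bar V^*}=\Lambda(u)
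=u^\top\bar V+\tfrac12u^\top\Gamma u+O\big(n^{-1/4}\|u\|^2+\|u\|^3\big).
\end{equation}

(a) Take $u=(n^{-1/2}\theta,0)$ and multiply by $n$. The error is
$O(n^{-1/4}\log^2n+n^{-1/2}\log^3n)$.

(b) If $\|\bar V^*\|>\delta$, one of the $2d$ numbers $\pm\bar V^*_j$ exceeds
$\delta d^{-1/2}$. By Markov's inequality and Eq.~\eqref{eq:taylor} at
$u=\pm\lambda e_j$, where $0<\lambda\leqslant a/2$, each of these events has
probability at most $\exp\{-n\lambda(\delta d^{-1/2}-n^{-1/4}-C\lambda)\}$. Take
$\lambda$ to be a small constant.

(c) The same expansion for the law of $V$, in place of the empirical law, gives
$\E e^{\theta^\top Z}=e^{\|\theta\|^2/2+o(1)}$ uniformly for
$\|\theta\|\leqslant\log n$. By comparing volumes, the sphere of radius $r$
contains a $1$-net of at most $(3r)^p$ points. If $\|Z\|>r$, a net point $\theta$
within distance $1$ of $rZ/\|Z\|$ satisfies $\theta^\top Z\geqslant r^2-\frac12$.
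By Markov's inequality, each net point does so with probability at most
$e^{-r^2/2+1/2+o(1)}\leqslant2e^{-r^2/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}

Eq.~\eqref{eq:keep} follows from Lemmas~\ref{lem:kkt} and~\ref{lem:mgf}(b). For
Eq.~\eqref{eq:hit}, consider data in $\G$ with $\|Z\|\leqslant\frac12\log n$.

\paragraph{(a) Tilting.}
Let $\tilde\P$ be the probability whose density with respect to $\P^*$ is
proportional to $e^{-Z^\top Z^*}$. For fixed $h\in\rb^p$,
Lemma~\ref{lem:mgf}(a) at $\theta=h-Z$ reads
\[
\E^*e^{(h-Z)^\top Z^*}=e^{\|h\|^2/2-\|Z\|^2/2+o(1)} .
\]
Dividing by the case $h=0$ gives $\tilde\E e^{h^\top Z^*}\to e^{\|h\|^2/2}$. So,
along every sequence of such data sets with $n\to\infty$, the law of $Z^*$ under
$\tilde\P$ tends to $N(0,I)$. Let $B$ be a fixed open ball. As the sequence is
arbitrary, $\tilde\P(Z^*\in B)$ is at least half the Gaussian measure of $B$ for
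all large $n$, uniformly in the data. Undoing the tilt,
\begin{equation}\label{eq:ball}
\begin{aligned}
\P^*(Z^*\in B)
&=\E^*\big[e^{-Z^\top Z^*}\big]\;\tilde\E\big[1_{Z^*\in B}\,e^{Z^\top Z^*}\big]\\
&\geqslant c_B\exp\Big(-\tfrac12\|Z\|^2+\inf_{z\in B}Z^\top z\Big).
\end{aligned}
\end{equation}

\paragraph{(b) Choosing the ball.}
The function $D$ is continuous, and $D(\Q,\mu_0\s)=0<\mu_0$. By
Lemma~\ref{lem:kkt}, there are therefore $\delta>0$ and a fixed open ball $B$,
centered at $\mu_0\Sigma^{-1/2}\s$, such that $Z^*\in B$ and
$\|\bar V^*\|\leqslant\delta$ together imply $J^*=\J$. With
$\beta=\sup_{z\in B}\|z\|$, Eq.~\eqref{eq:ball} and Lemma~\ref{lem:mgf}(b) give
\[
\P^*(J^*=\J)\geqslant c_B\,e^{-\|Z\|^2/2-\beta\|Z\|}-Ce^{-cn}.
\]
The first term is at least $e^{-C\log^2n}$, so it absorbs the second. This proves
Eq.~\eqref{eq:hit}.

If $\kappa<1$, then $D(\Q,0)=\kappa\mu_0<\mu_0$, so we may instead center $B$ at
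the origin. Call its radius $2\rho$, and put $\rho'=\rho/(2\sqrt p)$. It contains
the $2p$ balls of radius $\rho'$ centered at the points $\pm\rho e_j$. Choosing
$j$ and the sign so that $\pm Z_j\geqslant\|Z\|/\sqrt p$, we have
$Z^\top z\geqslant\rho'\|Z\|$ on the corresponding ball. Applying
Eq.~\eqref{eq:ball} to these finitely many balls gives Eq.~\eqref{eq:hit} with
$\beta=-\rho'$. \qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

By enlarging $A_3$ and $A_4$, we may assume that $n$ and $m$ exceed fixed
thresholds. Let $\pi=\P^*(J^*=\J)$. If $J\neq\J$, then either some $J_k$ misses
an element of $\J$, or no $J_k$ equals $\J$. By Eq.~\eqref{eq:keep},
\[
\P(J\neq\J)\leqslant Cn^{-1/2}+mCe^{-cn}+f(m),\qquad
f(m)=\E\big[1_\G(1-\pi)^m\big].
\]

Suppose first that $m\leqslant n$. Fix $\alpha>\beta$, with $\alpha<0$ if
$\beta<0$, and put
\[
L=\sqrt{2\log m},\qquad r=L-\alpha .
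\]
For large $m$ we have $\max\{1,2|\beta|\}\leqslant r\leqslant\frac12\log n$. On
$\G\cap\{\|Z\|\leqslant r\}$, Eq.~\eqref{eq:hit} then yields
\[
m\pi\geqslant c\,e^{L^2/2-r^2/2-\beta r}\geqslant c\,e^{(\alpha-\beta)L}
\geqslant\log m ,
\]
so that $(1-\pi)^m\leqslant1/m$. By Lemma~\ref{lem:mgf}(c),
\[
f(m)\leqslant\frac1m+2(3r)^pe^{-r^2/2}
\leqslant\frac{1+CL^pe^{\alpha L}}{m}
\leqslant A_4\frac{e^{A_5\sqrt{\log m}}}{m},
\]
where $A_5=2\max\{\alpha,0\}$. If $m>n$, then $f(m)\leqslant f(n)=O(n^{-1/2})$ by
the case just treated. \qed

\paragraph{Higher powers of $n$.}
For an integer $\ell\geqslant1$, choose $a$ so that
$\E e^{4\ell a\|V\|}<\infty$. Expanding the power gives
$\E\|\bar W-\E W\|^{4\ell}=O(n^{-2\ell})$, hence $\P(\G^c)=O(n^{-\ell})$.
Splitting the argument above at $m=n^{\ell+1}$ rather than $m=n$ proves
Eq.~\eqref{eq:new} with middle term $A_3n^{-\ell}$, and constants depending on
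$\ell$.

\subsection{Proof of Proposition~\ref{prop:lower}}

Say $\J^c=\{p\}$. Replacing $X_p$ by $-X_p$ if necessary, we have
$\Q_{p\J}\Q_{\J\J}^{-1}\s_\J=\kappa$. Then, for some $\tau>0$ and some unit
vector $v$,
\[
D(\Q,\Sigma^{1/2}z)=|\tau v^\top z+\kappa\mu_0|\qquad\text{for all }z\in\rb^p.
\]
Put $\gamma=(\kappa-1)\mu_0/(2\tau)$. When $v^\top z>-\gamma$, this quantity
exceeds $(\kappa+1)\mu_0/2$, which is larger than $\mu_0$.

Fix $m\geqslant2$, and mark the $k$-th replication by a superscript $k$. By the
central limit theorem, $Z$ tends in distribution to $N(0,I)$. By
Lemma~\ref{lem:mgf}(a), so does $Z^*-Z$ under $\P^*$, uniformly over data in
$\G$. Since the replications are conditionally independent and $\P(\G)\to1$, the
vectors $Z,Z^1-Z,\dots,Z^m-Z$ converge jointly to independent standard Gaussian
vectors. In particular, $(v^\top Z^k)_{1\leqslant k\leqslant m}$ converges in
distribution to $(g_0+g_k)_{1\leqslant k\leqslant m}$, where $g_0,\dots,g_m$ are
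independent $N(0,1)$ variables.

Each $Z^k$ is bounded in probability, and $\bar V^k\to0$ in probability by
Lemma~\ref{lem:mgf}(b). Hence
$D(Q^k,\Sigma^{1/2}Z^k)-D(\Q,\Sigma^{1/2}Z^k)\to0$ in probability. By
Lemma~\ref{lem:kkt}, outside an event of probability $o(1)$, every replication
with $v^\top Z^k>-\gamma$ selects the variable $p$.

Let $\phi$ be the standard normal density, and define $x$ by $\P(g_0>x)=1/m$.
Then
\begin{align*}
\liminf_{n\to\infty}\P(J\neq\J)
&\geqslant\P\big(g_0>x-\gamma,\ g_1>-x,\dots,g_m>-x\big)\\
&=\Big(1-\frac1m\Big)^m\int_x^\infty\phi(y)\,e^{\gamma y-\gamma^2/2}\,dy
\ \geqslant\ \frac{e^{\gamma x-\gamma^2/2}}{4m}.
\end{align*}
Since $x\sim\sqrt{2\log m}$, the right side is at least
$e^{\gamma\sqrt{\log m}}/m$ for large $m$. \qed

\begin{thebibliography}{99}

\bibitem{bolasso} F.~R. Bach. Bolasso: model consistent Lasso estimation through
the bootstrap. \emph{Proc.\ ICML}, 2008. arXiv:0804.1302.

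\bibitem{followup} F.~Bach. Model-consistent sparse estimation through the
bootstrap. arXiv:0901.3202, 2009.

\bibitem{bentkus} V.~Bentkus. On the dependence of the Berry--Esseen bound on
dimension. \emph{J. Statist. Plann. Inference}, 113:385--402, 2003.

\bibitem{cramer} H.~Cram\'er. Sur un nouveau th\'eor\`eme-limite de la th\'eorie
des probabilit\'es. \emph{Actualit\'es Sci. Indust.}, 736:5--23, 1938.

\bibitem{curtiss} J.~H. Curtiss. A note on the theory of moment generating
functions. \emph{Ann. Math. Statist.}, 13:430--433, 1942.

\bibitem{johns} M.~V. Johns. Importance sampling for bootstrap confidence
intervals. \emph{J. Amer. Statist. Assoc.}, 83:709--714, 1988.

\bibitem{knightfu} K.~Knight and W.~Fu. Asymptotics for Lasso-type estimators.
\emph{Ann. Statist.}, 28:1356--1378, 2000.

\bibitem{robinson} J.~Robinson and I.~M. Skovgaard. Bounds for probabilities of
small relative errors for empirical saddlepoint and bootstrap tail
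approximations. \emph{Ann. Statist.}, 26:2369--2394, 1998.

\bibitem{lasso} R.~Tibshirani. Regression shrinkage and selection via the Lasso.
\emph{J. Roy. Statist. Soc. B}, 58:267--288, 1996.

\bibitem{wainwright} M.~J. Wainwright. Sharp thresholds for high-dimensional and
noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Trans. Inform. Theory}, 55:2183--2202, 2009.

\bibitem{zhaoyu} P.~Zhao and B.~Yu. On model selection consistency of Lasso.
\emph{J. Mach. Learn. Res.}, 7:2541--2563, 2006.

\bibitem{zou} H.~Zou. The adaptive Lasso and its oracle properties.
\emph{J. Amer. Statist. Assoc.}, 101:1418--1429, 2006.

\end{thebibliography}

\end{document}
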